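# Noise tails and deep ReLU networks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gu and Zhou determined the estimation error of Huber and least squares regression over deep ReLU networks when the noise has a bounded $p$-th moment. We give a short proof of their main theorem, a high probability bound for every architecture and every sufficiently large Huber parameter. One application of an elementary inequality for products replaces peeling, chaining and Talagrand's inequality. The only nonelementary result quoted is Warren's count of sign patterns of polynomials. The original statement needs two amendments, concerning vanishing noise and an intermediate range of the Huber parameter. We prove that both are necessary, and neither affects the convergence rates. We also give a short, self-contained proof of the matching lower bound. The logarithmic factors improve on both sides.

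**Keywords:** Heavy tails, Huber loss, ReLU networks, Symmetrization, Memorization.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+\varepsilon$, the function $f_0$ is bounded, and the noise is conditionally centered with a bounded $p$-th moment, $p\ge2$. We estimate $f_0$ by minimizing the Huber loss with parameter $\tau$ over ReLU networks of width $N$ and depth $L$. Fan, Gu and Zhou (2024), henceforth FGZ, showed that the $L_2$ error is, up to logarithms,

$$
\text{approximation error}\;+\;\tau^{1-p}\;+\;\sqrt{V\,(\tau\wedge V^{-1/p})},\qquad V\approx (NL)^2/n .
$$

The upper bound is their main result, Theorem 3.3, and their Theorem 4.1 shows that it is sharp. All our references to FGZ are to the arXiv version.

For a finite class of candidates, such a bound follows from truncation, Chernoff's method and a union bound. This suggests a question:

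> *Can the finite-class argument be applied directly to networks with unrestricted weights, with no loss in the rate or in the tail probability?*

We show that it can.

### 1.1 Related Works

**Regression with heavy-tailed errors.** Han and Wellner (2019) and Kuchibhotla and Patra (2022) studied least squares under moment conditions, and Sun, Zhou and Fan (2020) studied adaptive Huber regression in linear models. The proof in FGZ splits the network class into dyadic shells. On each shell it bounds an entropy integral, applies the maximal inequality of Chernozhukov, Chetverikov and Kato (2014), and then applies Talagrand's inequality. The closest later work we know is Ding, Li and Xue (2025). It extends the theory to infinite variance by means of new Dudley-type maximal inequalities.

**Symmetrization and fast rates.** Swapping observations with a ghost sample goes back to Vapnik and Chervonenkis (1971). For versions based on Jensen's inequality and exponential moments, see Panchenko (2003), Catoni (2007) and Portier (2026). Using negative drift in place of localization is the idea of Lee, Bartlett and Williamson (1996) and of offset complexities (Liang, Rakhlin and Sridharan, 2015; Kanade, Rebeschini and Vaškevičius, 2022). Our Lemma 3.1 belongs to this family. It works with products of factors of mean at most one, as in testing by betting (Ramdas et al., 2023), so that no empirical variance appears.

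**Capacity of ReLU networks.** Our counting argument is that of Bartlett, Maiorov and Meir (1998); see also Bartlett et al. (2019). The network in our lower bound stores sample locations in binary digits, following Vardi, Yehudai and Shamir (2022). Related constructions with general width and depth appear in Yun, Sra and Jadbabaie (2019), Lu et al. (2021) and Yang and Yang (2026). We prove the versions we need.

### 1.2 Our contributions

**A one-step proof of the upper bound.** We round the outputs of the networks and clip the noise once. Each rounded network far from $f_0$ then defines a positive factor with mean at most one. If that network fits the data well, the product of its factors over the sample is large. Lemma 3.1 shows that this is unlikely to happen for any of them. The complete proof occupies Sections A.1–A.4.

**Two necessary amendments.** The stochastic error must include a term $\sqrt V$ that survives when the noise vanishes. Also, the tail exponent printed in FGZ is too large in an intermediate range of $\tau$. Proposition 3.5 gives both counterexamples. In every other respect, Theorem 3.4 is at least as strong as the printed statement.

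**A short proof of the lower bound.** We need a network with prescribed values only at the sample points, and only as a function of one coordinate.

We retain several ideas of FGZ. In the upper bound, these are the clipping level, Markov's inequality for the discarded part, and the curvature and bias calculations. In the lower bound, they are the three-point noise, the deduction of approximation error from minimax risk, and the comparison of bias with stochastic error.

### 1.3 Organization

Section 2 defines the estimator. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. Appendices A–C contain the proofs.

### 1.4 Notations

We write $P$ for expectation over one observation $Z=(X,\varepsilon)$, $P_n$ for the sample average, and $\|g\|_2^2=Pg^2$. A *trace* of a function class on a list of points is the vector of values of one of its members there. The symbol $\lesssim$ hides a constant. Constants may depend on $M$ and $d$ in Section 3, and on $d,p,\alpha,\mathcal F_0$ in Section 4. Our classes are Borel-parametrized by Euclidean sets, so the suprema below are measurable on the completed probability space.

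## 2 Setup and Methodology

Let $n,N,L\ge3$ be integers, let $M\ge1$, and put $\sigma(x)=x\vee0$. The class $\mathcal F$ consists of the ReLU networks on $\mathbb R^d$ with $L$ hidden layers of width $N$ and arbitrary weights, with output truncated to $[-M,M]$.

For $\tau\in(0,\infty]$, the Huber score and loss are

$$\psi_\tau(x)=(x\wedge\tau)\vee(-\tau),\qquad \ell_\tau(x)=\int_0^x\psi_\tau(t)\,dt .$$

Thus $\tau=\infty$ gives least squares. The empirical risk and its approximate minimizers are

$$
\hat{\mathcal R}_\tau(f)=P_n\ell_\tau(Y-f(X)),\qquad
\mathcal S(\delta)=\Big\{f\in\mathcal F:\hat{\mathcal R}_\tau(f)\le\inf_{\mathcal F}\hat{\mathcal R}_\tau+\delta^2\Big\}.
$$

Finally, set

$$
\delta_{\mathtt a}=\inf_{f\in\mathcal F}\|f-f_0\|_2,\qquad
V_n=\frac{(NL)^2\log(NL)\log n}{n},\qquad
U_n=\frac{(NL)^2\log(nNL)}{n}.
$$

FGZ use $V_n$. Note that $U_n\le2V_n$.

## 3 Statistical Analysis

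The assumptions are those of FGZ.

**Condition 1 (Boundedness).** $X$ has an arbitrary distribution on $[0,1]^d$, and $\|f_0\|_\infty\le M$.

**Condition 2 (Moments).** For some $p\ge2$ and $v_2,v_p>0$, we have $\mathbb E[\varepsilon|X]=0$, $\mathbb E[\varepsilon^2|X]\le v_2$ and $\mathbb E[|\varepsilon|^p|X]\le v_p$.

### 3.1 A product inequality and a deviation bound

**Lemma 3.1.** *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal W$ be a class of functions $w$ with values in $[1/2,3/2]$ and $Pw\le1$. If $\mathcal W$ has at most $K$ traces on any $2n$ points, then*

$$\mathbb E\sup_{w\in\mathcal W}\prod_{i=1}^n w(Z_i)\le K .$$

To obtain finitely many traces, we round $f\in\mathcal F$ to $f^\sharp=(M/n)\lceil nf/M\rceil$. Then $|f^\sharp|\le M$ and $|f^\sharp-f|\le M/n$.

**Lemma 3.2.** *On any $2n$ points, $\{f^\sharp:f\in\mathcal F\}$ has at most $K$ traces, where $\log K\lesssim nU_n$.*

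These lemmas give the following bound, in which the clipping level $B$ is free. It does not require Condition 2.

**Proposition 3.3.** *Assume Condition 1. Let $\tau\in[4M,\infty]$, let $B\in(0,\tau]$ be finite, and suppose that*

$$
\mathbb P(|\varepsilon|\le\tau/2\,|\,X)\ge\tfrac12,\qquad
\big|\mathbb E[\psi_B(\varepsilon)|X]\big|\le b,\qquad
\mathbb E[\psi_B(\varepsilon)^2|X]\le v .
$$

*Put $\Lambda=1+v+B$ and $R=P_n|\psi_\tau(\varepsilon)-\psi_B(\varepsilon)|$. There is a constant $C_0=C_0(M,d)\ge M$ such that, whenever $\delta_{\mathtt{opt}}>0$ and*

$$r\ge C_0\big(\delta_{\mathtt a}+\delta_{\mathtt{opt}}+b+\sqrt{\Lambda U_n}\big),\tag{3.1}$$

*we have*

$$
\mathbb P\Big\{\sup_{f\in\mathcal S(\delta_{\mathtt{opt}})}\|f-f_0\|_2\ge2r\Big\}
\le \exp\Big(-\frac{nr^2}{C_0\Lambda}\Big)+\mathbb P\Big(R>\frac{r^2}{C_0}\Big).\tag{3.2}
$$

### 3.2 A generic upper bound

**Theorem 3.4.** *Assume Conditions 1 and 2, and let $2\max\{2M,(2v_p)^{1/p}\}\le\tau\le\infty$. Let $V$ be either $V_n$ or $U_n$. For $\omega\ge1$, define*

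$$
\tau_0=\omega(v_p/V)^{1/p},\qquad
\delta_{\mathtt b}=v_p\tau^{1-p},\qquad
\delta_{\mathtt s}=\sqrt{V\{1+v_2+(\tau\wedge\tau_0)\}},
$$

*and $\delta_{n,\tau}=\delta_{\mathtt a}\vee\delta_{\mathtt b}\vee\delta_{\mathtt s}$. Then, with $c=8C_0$, for all $D\ge1$ and $\delta_{\mathtt{opt}}>0$,*

$$
\mathbb P\Big\{\sup_{f\in\mathcal S(\delta_{\mathtt{opt}})}\|f-f_0\|_2\ge c(D\delta_{n,\tau}+\delta_{\mathtt{opt}})\Big\}\le
\begin{cases}
e^{-nVD^2}, & \tau\le\tau_0,\\
e^{-nVD^2\tau_0/\tau}, & \tau_0<\tau\le D^2\tau_0,\\
e^{-nV}+\omega^{-p}D^{-2p}, & \tau>D^2\tau_0 .
\end{cases}\tag{3.3}
$$

**Remark 1 (Comparison with Theorem 3.3 of FGZ).** Their statement has $V=V_n$, and it has $\omega^{1-p}$ where we have $\omega^{-p}$. It omits the $1$ in $\delta_{\mathtt s}$, which changes only a constant when $v_2\gtrsim1$. It also asserts a bound $\lesssim e^{-nV_nD^2/c}$ in the middle case.

Their rates for adaptive Huber regression and least squares, Theorems 3.5 and 3.6, assume $v_2\asymp1$ and use $\tau\le\tau_0$ and $\tau=\infty$ respectively. Theorem 3.4 can therefore be substituted in both derivations.

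**Remark 2 (Symmetric noise).** For conditionally symmetric noise and a fixed finite $\tau$, take $B=\tau$, $b=0$ and $v=\tau^2$ in Proposition 3.3. Then $R=0$, and the error is of order $\delta_{\mathtt a}+\delta_{\mathtt{opt}}+\sqrt{U_n}$ with a sub-Gaussian tail. This is the estimate behind Theorem 3.7 of FGZ.

### 3.3 Necessity of the amendments

**Proposition 3.5.** *Take $V=V_n$, and replace $c$ in (3.3) by an arbitrary positive constant.*

1. *There are models and parameters, for all large $n$, with $\tau_0<\tau\le D^2\tau_0$ and $nV_nD^2\gtrsim\sqrt n$, such that the probability in (3.3) is at least $\exp(-Cn^{1/4}\log n)$.*
2. *If the $1$ is deleted from $\delta_{\mathtt s}$, then for every $n$ and $D$ that probability can be arbitrarily close to one, with $\tau=\infty$.*

In the first example $nV_nD^2\tau_0/\tau\asymp n^{1/4}$. The middle exponent in (3.3) is therefore sharp there up to a factor $\log n$.

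## 4 Lower Bound under Heavy-tailed Noise

### 4.1 Main results on lower bound

Let $M=1$ and let $X$ be uniform on $[0,1]^d$. Let $\mathcal F_0$ be a class of functions bounded by one that contains $0$. Suppose that, for some $\alpha>0$, its minimax risk from $m$ observations with standard Gaussian noise satisfies

$$\liminf_{m\to\infty}\;m^{\frac{2\alpha}{2\alpha+1}}\inf_{\hat f}\sup_{f_0\in\mathcal F_0}\mathbb E\|\hat f-f_0\|_2^2>0.\tag{4.1}$$

Let $f_{0,\tau}$ minimize the population Huber risk among functions bounded by one. Following FGZ, we consider the approximate minimizers

$$
\mathcal S^{\mathtt{HN}}(\delta)=\mathcal S(n^{-50})\cup\big\{f\in\mathcal S(8\delta):\hat{\mathcal R}_\tau(f)\le\hat{\mathcal R}_\tau(f_{0,\tau})\big\}.
$$

Put $q_n=1\wedge\{(NL)^2/(n\log n)\}$ and $\eta=\eta_{\mathtt a}\vee\eta_{\mathtt s}\vee\eta_{\mathtt b}$, where

$$
\eta_{\mathtt a}=\{(NL)^2\log(NL)\}^{-\alpha},\qquad
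\eta_{\mathtt s}=\sqrt{q_n(\tau\wedge q_n^{-1/p})},\qquad
\eta_{\mathtt b}=\frac{\tau^{1-p}}{\log n}.
$$

**Theorem 4.1.** *Let $p\ge2$. There are constants $c,C>0$ such that the following hold for $n\ge3$, $N,L\ge C$ and $\tau\in[4,\infty]$.*

1. *If $\sqrt{(\log n)/n}\le\delta\le c\eta$, there is a model with $f_0\in\mathcal F_0$, $\mathbb E[\varepsilon|X]=0$ and $\mathbb E[|\varepsilon|^p|X]\le1$ in which*
$$\mathbb P\big\{\exists f\in\mathcal S^{\mathtt{HN}}(\delta):\|f-f_0\|_2\ge\delta\big\}\ge1-C/\log n .$$
2. *With $\nu^*=1-1/(2p-1)$ and $\nu^\dagger=1-1/p$,*
$$\eta\gtrsim n^{-\frac{\alpha\nu^*}{2\alpha+\nu^*}}(\log n)^{-\frac{2\alpha}{2\alpha+\nu^*}},\qquad\text{and}\qquad \eta\gtrsim(n\log^2n)^{-\frac{\alpha\nu^\dagger}{2\alpha+\nu^\dagger}}\ \text{ if }\tau=\infty.$$

**Remark 3.** This contains both parts of Theorem 4.1 of FGZ. Their first radius is obtained from $\eta$ by using $\log^5(NL)$ in $\eta_{\mathtt a}$ and $\log^2n$ in $q_n$ and $\eta_{\mathtt b}$. Their second is the first bound of part 2 with $\alpha(3\nu^*+4)$ in place of the numerator $2\alpha$.

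Both radii are $\lesssim\eta$, and both are at least $n^{-\alpha\nu^*/(2\alpha+\nu^*)}$ up to powers of $\log n$. Since $\alpha\nu^*/(2\alpha+\nu^*)<1/2$, small constant multiples of them are admissible in part 1 for large $n$. For bounded $n$, the probability bound is trivial once $C$ is large.

### 4.2 Memorizing the outliers

We need only the following fact about the expressive power of networks.

**Lemma 4.2.** *There are absolute constants $c_0\in(0,1/2]$ and $C$ with the following property. Let $N,L\ge C$, let the points of $E\subset[0,1)$ be at least $n^{-3}$ apart, and let $E_+\subset E$ have at most $c_0(NL)^2/\log n$ elements. Then some ReLU network $\phi:\mathbb R\to[0,1]$ of width $N$ and depth $L$ equals $1$ on $E_+$ and $0$ on $E\setminus E_+$.*

We apply it with $E_+$ marking the positive outliers. Both $\phi/2+\delta$ and $\phi/2-\delta$ then fit the data at least as well as $f_0=0$. One of them has norm at least $\delta$, whatever $\phi$ does between the sample points.

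## 5 Conclusion

For the upper bound, the only property of networks we use, apart from boundedness, is the number of their rounded traces. The noise beyond the clipping level enters through one scalar average. The lower bound follows from the same deviation inequality and a one-dimensional memorization lemma. A logarithmic gap between the two bounds remains.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $(Z_i')$ be an independent copy of the sample, and put $\Delta_i(w)=w(Z_i)-w(Z_i')\in[-1,1]$. Given the sample, the factors $1+\Delta_i(w)$ are independent, with means at least $w(Z_i)$. Hence

$$
\mathbb E\sup_w\prod_i w(Z_i)\le\mathbb E\sup_w\prod_i\{1+\Delta_i(w)\}=\mathbb E\sup_w\prod_i\{1+s_i\Delta_i(w)\},
$$

where the $s_i$ are independent uniform signs. The equality holds because swapping $Z_i$ and $Z_i'$ preserves the joint law. Given both samples, the last supremum is over at most $K$ nonnegative functions of the signs, each with mean one. Bound it by their sum. ∎

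### A.2 Proof of Lemma 3.2

We use Warren's bound in the following form (Anthony and Bartlett, 1999, Theorem 8.3). For $m\ge W$ polynomials $Q_j$ of degree at most $k$ in $W$ real variables, the vector $(1\{Q_j>0\})_{j\le m}$ takes at most $2(2emk/W)^W$ values. So for every $m$ it takes at most $(11mk)^W$ values, the case $m<W$ being trivial.

The network has $W\lesssim N^2L$ parameters. Fix $2n$ inputs. Once the activation pattern of the first $l-1$ layers is fixed, the $2nN$ pre-activations in layer $l$ are polynomials of degree at most $l$ in the parameters. The pattern therefore extends to layer $l$ in at most $(22nNL)^W$ ways.

Once all $L$ layers are fixed, the untruncated outputs are polynomials of degree at most $L+1$. The trace of $f^\sharp$ is determined by which outputs exceed which of the levels $jM/n$, $-n\le j<n$. These are $4n^2$ comparisons, so we may take

$$K=(22nNL)^{WL}\{44n^2(L+1)\}^W,\qquad \log K\lesssim (NL)^2\log(nNL).\qquad∎$$

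### A.3 Proof of Proposition 3.3

We take $C_0$ large enough for the comparisons below. By (3.1), $b\le r/16$ and $r^2\ge C_0^2\Lambda/n$. Also, there is $f_*\in\mathcal F$ such that $g_*=f_*-f_0$ satisfies $\|g_*\|_2\le r/4$. For a function $g$ with $|g|\le2M$, define

$$
h_g=\tfrac12g^2\,1\{|\varepsilon|\le\tau/2\}-\tfrac12g_*^2-\psi_B(\varepsilon)(g-g_*).
$$

Let $\mathcal G=\{f^\sharp-f_0: f\in\mathcal F,\ \|f^\sharp-f_0\|_2\ge r\}$.

**Step 1. A bad minimizer makes some $P_nh_g$ small.** Since $\psi_\tau'=1_{[-\tau,\tau]}$ almost everywhere, for $|y|\le\tau/2$ we have

$$
\tfrac12y^2\,1\{|\varepsilon|\le\tau/2\}\le\ell_\tau(\varepsilon-y)-\ell_\tau(\varepsilon)+\psi_\tau(\varepsilon)y\le\tfrac12y^2.\tag{A.1}
$$

Use the left inequality at $y=f-f_0$ and the right one at $y=g_*$. As $|f-f_*|\le2M$, this gives

$$\hat{\mathcal R}_\tau(f)-\hat{\mathcal R}_\tau(f_*)\ge P_nh_{f-f_0}-2MR .$$

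Rounding $f$ changes $h_{f-f_0}$ by at most $(2M+B)M/n$. So if $R\le r^2/C_0$, every $f\in\mathcal S(\delta_{\mathtt{opt}})$ satisfies

$$P_nh_{f^\sharp-f_0}\le\delta_{\mathtt{opt}}^2+2MR+(2M+B)M/n\le r^2/32 .$$

On the event in (3.2), one such $f$ has $\|f-f_0\|_2\ge3r/2$. Then $f^\sharp-f_0\in\mathcal G$, because $M/n\le r/2$. It remains to bound the probability that $P_nh_g\le r^2/32$ for some $g\in\mathcal G$.

**Step 2. Factors of mean at most one.** Let $g\in\mathcal G$. Conditioning on $X$ gives

$$
Ph_g\ge\tfrac14\|g\|_2^2-\tfrac12\|g_*\|_2^2-b(\|g\|_2+\|g_*\|_2)\ge\big(\tfrac14-\tfrac1{32}-\tfrac5{64}\big)\|g\|_2^2\ge\tfrac18\|g\|_2^2 .
$$

Moreover $|h_g|\le(M+|\psi_B(\varepsilon)|)(|g|+|g_*|)$, so $|h_g|\le4M(M+B)$ and $Ph_g^2\le\frac{25}8(M^2+v)\|g\|_2^2$. Put $k_g=r^2/16-h_g$. Since $r\le\|g\|_2\le2M$,

$$Pk_g\le-\tfrac1{16}\|g\|_2^2,\qquad |k_g|\le5M^2\Lambda,\qquad Pk_g^2\le7M^2\Lambda\|g\|_2^2 .$$

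Let $\lambda=1/(112M^2\Lambda)$ and $w_g=e^{\lambda k_g}$. Then $w_g\in[1/2,3/2]$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields

$$Pw_g\le1+\lambda\|g\|_2^2\big(-\tfrac1{16}+7\lambda M^2\Lambda\big)=1 .$$

**Step 3. Markov's inequality.** On given data points, the trace of $f^\sharp$ determines that of $w_g$. Also, $P_nh_g\le r^2/32$ is equivalent to $\prod_iw_g(Z_i)\ge e^{n\lambda r^2/32}$. Lemmas 3.1 and 3.2 therefore give

$$\mathbb P\{\exists g\in\mathcal G:P_nh_g\le r^2/32\}\le Ke^{-n\lambda r^2/32}\le e^{-nr^2/(C_0\Lambda)},$$

where the last step uses $\log K\lesssim nU_n\le nr^2/(C_0^2\Lambda)$. ∎

### A.4 Proof of Theorem 3.4

We may assume $D\delta_{n,\tau}\le1$, since the error never exceeds $2M<c$. We apply Proposition 3.3 with

$$B=\tau\wedge D^2\tau_0,\qquad b=v_pB^{1-p},\qquad v=v_2,\qquad r=4C_0(D\delta_{n,\tau}+\delta_{\mathtt{opt}}).$$

Markov's inequality gives $\mathbb P(|\varepsilon|>\tau/2\,|\,X)\le1/2$. Both $|\varepsilon-\psi_B(\varepsilon)|$ and $|\psi_\tau(\varepsilon)-\psi_B(\varepsilon)|$ are at most $|\varepsilon|^pB^{1-p}$. Hence $|\mathbb E[\psi_B(\varepsilon)|X]|\le b$ and $\mathbb ER\le b$. Furthermore,

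$$\Lambda V\le D^2\delta_{\mathtt s}^2\le r^2/C_0 .$$

If $\tau\le D^2\tau_0$, then $b=\delta_{\mathtt b}$ and $R=0$. Otherwise,

$$b=(\omega D^2)^{-p}VB\le(\omega D^2)^{-p}D^2\delta_{\mathtt s}^2\le D\delta_{\mathtt s},$$

and Markov's inequality gives $\mathbb P(R>r^2/C_0)\le(\omega D^2)^{-p}$. In both cases (3.1) holds, because $U_n\le2V$. Finally,

$$
\frac{nr^2}{C_0\Lambda}\ge nVD^2\,\frac{1+v_2+(\tau\wedge\tau_0)}{1+v_2+(\tau\wedge D^2\tau_0)}\ge nVD^2\,\frac{\tau\wedge\tau_0}{\tau\wedge D^2\tau_0}.
$$

This gives the three exponents in (3.3). ∎

### A.5 Proof of Proposition 3.5

Take $d=M=\omega=1$, $N=L=3$, $p=2$ and $f_0=0$. Then $\delta_{\mathtt a}=0$ and $V\asymp(\log n)/n$.

**Part 1.** Let $X\equiv0$, $\tau=n^{3/4}$ and $\delta_{\mathtt{opt}}=1/n$. Let $\varepsilon$ equal each of $\pm\tau$ with probability $1/(2\tau^2)$, and $0$ otherwise, so that $v_2=1$. Put $\theta=1/(8c^2)$ and $D^2=\theta V^{-1/2}$. For large $n$,

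$$\tau_0=V^{-1/2}<\tau\le\theta/V=D^2\tau_0,\qquad nVD^2\ge\theta\sqrt n,\qquad D\delta_{n,\tau}\le\sqrt{2\theta}.$$

The error threshold in (3.3) is thus less than one.

Let $k=\lceil2n/\tau\rceil$. Consider the event that the first $k$ errors equal $\tau$ and the others vanish. Its probability is

$$(2\tau^2)^{-k}(1-\tau^{-2})^{n-k}\ge\exp(-Cn^{1/4}\log n).$$

On this event, the derivative of the empirical risk with respect to $f(0)\in[-1,1]$ is at most $1-k(\tau-1)/n<0$. So $f\equiv1$ is an exact minimizer, and its error is one.

**Part 2.** Let $X$ be uniform, $\varepsilon\equiv0$ and $\tau=\infty$. The network $\sigma(x-\max_iX_i)$ is an exact minimizer, and its norm is almost surely positive. Condition 2 holds for every $v_2>0$. Without the $1$ in $\delta_{\mathtt s}$, the threshold tends to zero as $v_2,\delta_{\mathtt{opt}}\to0$, so the probability tends to one. ∎

## B Proof of Lemma 4.2

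On any finite set of inputs, the gate $1\{y\ge0\}$ agrees with $\sigma(\Gamma y+1)-\sigma(\Gamma y)$ for large $\Gamma$. The latter always lies in $[0,1]$. Also, $y=\sigma(y)-\sigma(-y)$. Since $E$ is finite, we may therefore use threshold and identity gates at the cost of doubling the width. Assume $E_+\ne\emptyset$.

Let $r=\lceil3\log_2n\rceil+2$. For integers $N',L'\ge1$, put $m=\lceil L'/r\rceil$. We handle any $E_+$ with at most $N'^2L'm$ points using width $O(N')$ and depth $O(L')$. This suffices, since $N'^2L'm\ge(N'L')^2/r$ and we can take $N'\asymp N$ and $L'\asymp L$.

**Step 1. Encoding.** Cut $[0,1)$ into consecutive half-open intervals $I_{ijk}$, with $i\le L'$ and $j,k\le N'$ in lexicographic order, each containing at most $m$ points of $E_+$. For each interval, list points $t_0,\dots,t_{m-1}$ of $E_+$, with repetitions allowed, including all those in the interval. Form $z_{ijk}\in[0,1)$ by concatenating the first $r$ binary digits of $t_0,\dots,t_{m-1}$.

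**Step 2. Lookup.** Fix $i$ and write $I_{ijk}=[a_{jk},b_{jk})$. Three layers of width $O(N')$ compute in turn

$$
e_j=1\Big\{x\in\bigcup_kI_{ijk}\Big\},\qquad
e'_k=1\Big\{\sum_je_ja_{jk}\le x<\sum_je_jb_{jk}\Big\},\qquad
\sum_k\sigma\Big(e_k'-1+\sum_je_jz_{ijk}\Big).
$$

Each indicator is a difference of two threshold gates. The last sum equals $z_{ijk}$ if $x\in I_{ijk}$, and equals $0$ if $x$ lies in no interval with first index $i$. Run these $L'$ blocks in series, carrying $x$ and the running total. We obtain the code $z$ of the interval containing $x$.

**Step 3. Decoding.** The shift $T(z)=2z-1\{z\ge1/2\}$ deletes one binary digit, so $|T^{rs}z-t_s|<2^{-r}$. Since $2^{1-r}<n^{-3}$, a point $x\in E$ belongs to $E_+$ exactly when $|x-T^{rs}z|\le2^{-r}$ for some $s<m$.

This takes $r(m-1)\le L'$ shifts and $m\le L'$ tests, each of constant size. Keep a count of the successful tests, and finish with the gate $1\{\text{count}\ge1\}$. ∎

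## C Proofs for Section 4

### C.1 Proof of Theorem 4.1, part 1

We may assume that $n$ is large. In each model below, the noise is independent of $X$.

**Step 1. Approximation error.** Let $a=\sup_{f_0\in\mathcal F_0}\inf_{f\in\mathcal F}\|f-f_0\|_2$. In the Gaussian model with $m$ observations, use Huber parameter $4$ and choose $\hat f\in\mathcal S(m^{-1/2})$. A measurable choice exists among networks with rational weights. Proposition 3.3 applies with $B=4$, $b=0$, $v=1$ and $R=0$. Integrating its tail and using (4.1), we obtain

$$m^{-\frac{2\alpha}{2\alpha+1}}\lesssim a^2+U_m$$

for all $m$ above a constant depending only on $\mathcal F_0$ and $\alpha$.

Put $H=(NL)^2\log(NL)$ and $m=\lceil(tH)^{2\alpha+1}\rceil$ with $t\ge3$. The left side is at least $tH/m$, while $U_m\lesssim(\log t)H/m$. For a large constant $t$, we can absorb $U_m$ and conclude that $a\gtrsim H^{-\alpha}$.

Thus some $f_0\in\mathcal F_0$ has distance at least $c_{\mathtt a}\eta_{\mathtt a}$ from $\mathcal F$, for a constant $c_{\mathtt a}>0$. As $\mathcal S(n^{-50})$ is nonempty, this settles the case $\delta\le c_{\mathtt a}\eta_{\mathtt a}$, with $\varepsilon=0$.

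**Step 2. Stochastic error.** Let $c_{\mathtt s}=\min\{1/64,\sqrt{c_0/32}\}$, and suppose that $c_{\mathtt a}\eta_{\mathtt a}<\delta\le c_{\mathtt s}\eta_{\mathtt s}$. Set

$$q=\min\{c_0q_n,\,32\delta^2\},\qquad A=32\delta^2/q .$$

Then $\delta\le1/64$ and $1\le A\le\tau\wedge q_n^{-1/p}$, so $qA^p\le1$. Also, $\eta_{\mathtt a}\lesssim\eta_{\mathtt s}\le q_n^{1/4}$ forces $NL$ to exceed a fixed positive power of $n$. Together with $n\delta^2\ge\log n$, this gives $nq\ge\log n$.

Take $f_0=0$. Let $\varepsilon$ equal each of $\pm A$ with probability $q/2$, and $0$ otherwise. By symmetry, convexity and the atom at zero, $f_{0,\tau}=0$. By Chebyshev's inequality and a union bound, the following hold with probability at least $1-16/(nq)-1/n$:

- each of the values $\pm A$ occurs between $nq/4$ and $nq$ times;
- the first coordinates $X_{i1}$ lie in $[0,1)$ and are at least $n^{-3}$ apart.

On this event, Lemma 4.2 provides $\phi$ with $\phi(X_{i1})=1\{\varepsilon_i=A\}$. Define $f_\pm(x)=\phi(x_1)/2\pm\delta$. Both belong to $\mathcal F$. Their difference is $2\delta$, so one of them has norm at least $\delta$.

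By (A.1), replacing the fit $0$ by $y=1/2\pm\delta$ at a point with $\varepsilon_i=A$ changes the loss by at most $-Ay+y^2/2\le-A/8$. At every other point the change is at most $|\varepsilon_i|\delta+\delta^2/2$. Hence

$$\hat{\mathcal R}_\tau(f_\pm)-\hat{\mathcal R}_\tau(0)\le-\frac{qA}{32}+qA\delta+\frac{\delta^2}2=\delta^2\Big(32\delta-\frac12\Big)\le0 .$$

Again by (A.1), every $f\in\mathcal F$ satisfies

$$\hat{\mathcal R}_\tau(f)\ge\hat{\mathcal R}_\tau(0)-P_n|\varepsilon|\ge\hat{\mathcal R}_\tau(0)-64\delta^2 .$$

Therefore both $f_\pm$ lie in $\mathcal S^{\mathtt{HN}}(\delta)$.

**Step 3. Bias.** Take $c=\kappa(c_{\mathtt a}\wedge c_{\mathtt s})$ with a small constant $\kappa\in(0,1)$. In the remaining case $\delta>c_{\mathtt a}\eta_{\mathtt a}\vee c_{\mathtt s}\eta_{\mathtt s}$. Since $\delta\le c\eta$, it follows that $\eta=\eta_{\mathtt b}$, $\tau<\infty$ and $\eta_{\mathtt s}<\kappa\eta_{\mathtt b}$.

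If $\tau>q_n^{-1/p}$, then $\eta_{\mathtt s}>\tau^{(1-p)/2}\ge\eta_{\mathtt b}$, a contradiction. So $q_n\le\tau^{-p}<1$, which gives $NL\le n$ and

$$\tau U_n\le2\tau q_n\log^2n=2\eta_{\mathtt s}^2\log^2n\le2\kappa^2\tau^{2-2p}.\tag{C.1}$$

Let $\varepsilon'$ equal each of $2\tau$ and $-\tau$ with probability $(4\tau)^{-p}/2$, and $0$ otherwise. Then

$$\mathbb E\psi_\tau(\varepsilon')=0,\qquad \beta:=\mathbb E\varepsilon'=\tfrac12\,4^{-p}\tau^{1-p},\qquad(\mathbb E|\varepsilon'|^p)^{1/p}\le\tfrac12 .$$

Thus $f_0=0$ and $\varepsilon=\varepsilon'-\beta$ form an admissible model.

Now write $Y=-\beta+\varepsilon'$. Apply Proposition 3.3 with target $-\beta\in\mathcal F$, noise $\varepsilon'$, and

$$B=\tau,\qquad b=0,\qquad v=1,\qquad\delta_{\mathtt{opt}}=n^{-50},\qquad r=\beta/4.$$

For small $\kappa$, (C.1) implies (3.1). So with probability at least $1-e^{-nU_n}\ge1-1/n$, every $f\in\mathcal S(n^{-50})$ lies within $\beta/2$ of $-\beta$. Its norm is then at least $\beta/2$, which exceeds $\delta$ when $\kappa$ is small. ∎

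### C.2 Proof of Theorem 4.1, part 2

If $q_n=1$, then $\eta\ge1$. Otherwise $(NL)^2=nq_n\log n$ and $NL\le n$, so

$$\eta\ge\eta_{\mathtt a}\ge(nq_n\log^2n)^{-\alpha}.\tag{C.2}$$

If $\tau\ge q_n^{-1/p}$, then $\eta\ge q_n^{\nu^\dagger/2}\ge q_n^{\nu^*/2}$. If not, use $\eta\ge\eta_{\mathtt s}^{\nu^*}\eta_{\mathtt b}^{1-\nu^*}$, in which the powers of $\tau$ cancel. In both cases,

$$\eta\ge q_n^{\nu^*/2}(\log n)^{\nu^*-1}.\tag{C.3}$$

Take the geometric mean of (C.2) and (C.3) with weights proportional to $\nu^*$ and $2\alpha$. The powers of $q_n$ cancel, and the first bound follows. For $\tau=\infty$, combine (C.2) with $\eta\ge q_n^{\nu^\dagger/2}$, using weights proportional to $\nu^\dagger$ and $2\alpha$. ∎
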